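# The Asymptotic Rate of the Projective Rescaling Algorithm from Arbitrary Interior Points

Claude

*Autonomous unpublished manuscript*

## Introduction

We study the limiting behavior of Karmarkar's (1984) algorithm with a fixed step $\gamma$, for problems in his standard form with $n$ variables. Building on Megiddo and Shub (1989), Shub (1987, Theorem 2) showed that orbits approach the optimum at a rate $1-\alpha\gamma$, along the inverse of the reduced cost vector. That theorem requires a nondegenerate problem, a unique optimum, and a starting point close to both the optimum and the central trajectory. Its proof takes $\gamma\le\sqrt2/2$, and its statement only bounds $\alpha$ from above. Problem 1 of that paper asks whether the rate is the same from every interior point.

Here we allow degeneracy, multiple optima, any interior starting point, and any step inside the inscribed ball, that is, $0<\gamma<\sqrt{n/(n-1)}$. We first show that every orbit converges to a relative interior point of the optimal face.

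We then find the rate. Let $k$ be the number of variables that vanish on the optimal face, and let $d$ be the codimension of that face. For the four pairs $(k,n)=(3,4),(3,5),(4,5),(5,6)$ our results on the rate need the extra assumption $\gamma\le1$. Put

$$
\alpha=\frac{1}{\sqrt{k(n-k)/n}+\gamma k/n},\qquad \gamma_n=\frac{2\sqrt{2n(n-2)}}{3n-4}.
$$

Unless $k=d=2$ and $\gamma\ge\gamma_n$, the cost after $q$ steps is asymptotic to a constant times $(1-\alpha\gamma)^q$, from every starting point. If $k=d=2$ and $\gamma>\gamma_n$, almost every orbit alternates between two limiting directions and converges at a strictly faster rate, which we compute. At the threshold $\gamma=\gamma_n$ a power of $q$ appears for almost every orbit. In particular, Shub's question has an affirmative answer for all problems when $\gamma\le2\sqrt2/3$, and this constant cannot be increased, even for nondegenerate problems.

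Monteiro (1991) treated the continuous trajectories of degenerate problems. Ašić *et al.* (1990a,b) studied the limiting behavior of the discrete algorithm and estimated the rate of decrease of the cost; we have not seen the full text of these two papers. The closest general results we know are those of Tsuchiya and Muramatsu (1995) for affine rescaling and of Muramatsu and Tsuchiya (1996) for its projective counterpart. They give convergence of the iterates and dual estimates, and the rate, without nondegeneracy, for steps that go a fixed fraction at most $2/3$ of the way to the boundary. Karmarkar's steps respect the bound $2/3$ when $\gamma$ is at most half the inscribed radius, so we claim no priority for such short steps.

For longer steps the fraction can come arbitrarily close to 1, and that theory does not apply. Indeed, with a fixed fraction above $2/3$ the dual estimates and directions of approach can oscillate (Hall and Vanderbei, 1993; Tsuchiya and Monteiro, 1996), and with fraction $0.999$ the limit can be nonoptimal (Mascarenhas, 1997). The nearest precedent for passing $2/3$ is the analysis by Dikin and Roos (1997) of unit affine steps on homogeneous problems with positive costs. Our proof uses the local potential functions of Tsuchiya (1991). The new ingredients are inequalities for these functions that reach the inscribed sphere, and a complete analysis of the case $k=d=2$.

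## 1. Convergence to the Optimal Face

The problem is to minimize $c^{\mathrm T}x$ over

$$
S=\{x\in\mathbb R^n\mid Ax=0,\ e^{\mathrm T}x=1,\ x\ge0\},
$$

where $e$ always denotes a vector of ones. We assume that $\dot S=\{x\in S\mid x>0\}$ is nonempty, that the minimum is $0$, and that the cost is not identically zero on $S$.

For $x\in\dot S$ let $D=\operatorname{diag}(x)$, and let $\eta$ be the orthogonal projection of $Dc$ on $\{v\mid ADv=0,\ e^{\mathrm T}v=0\}$. The algorithm, normalized as in Shub (1987), is

$$
Y(x)=\frac{D(e-\gamma\eta/\|\eta\|)}{e^{\mathrm T}D(e-\gamma\eta/\|\eta\|)},\qquad x^q=Y^q(x^0).
$$

Throughout, $\kappa=\gamma\sqrt{(n-1)/n}$ lies in $(0,1)$. Constants may depend on the problem, on $\gamma$ and on $x^0$, but not on $q$.

Let $N$ be the set of indices of the variables that vanish on the optimal face, and let $B$ be its complement. Then $k=|N|$ satisfies $1\le k\le n-1$. Fix an optimal $x^*$ with $x^*_B>0$. Let $L$ be the null space of $A$, and let $L_+=\{z\in L\mid z>0\}$.

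The optimal dual slacks form the compact set $\{g\ge0\mid g-c\perp L\}$. They all vanish on $B$, and by strict complementarity (Goldman and Tucker, 1956) one of them is positive on $N$.

**Definition.** The *reduced cost vector* $\tilde c$ is the optimal dual slack that maximizes $\prod_{j\in N}g_j$. We put $M=\{(\tilde c_jy_j)_{j\in N}\mid y\in L\}$.

The subspace $M\subset\mathbb R^N$ has dimension $d$. The first order condition for $\tilde c$ says that $e\in M$. For a nondegenerate problem with $m$ equations and a unique optimum, $k=d=n-m$ and $\tilde c$ is the usual reduced cost vector.

For $z\in L_+$ let $D=\operatorname{diag}(z)$, and let $P_{AD}$ be the orthogonal projection on $D^{-1}L$. Put

$$
\sigma=c^{\mathrm T}z,\qquad u=\frac{P_{AD}Dc}{\sigma},\qquad p=\Big(\frac{\tilde c_jz_j}{\sigma}\Big)_{j\in N}.
$$

The vectors $u$ and $p$ depend only on the ray through $z$, and $p$ is a positive probability vector. For $y\in L$,

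$$
u^{\mathrm T}D^{-1}y=c^{\mathrm T}y/\sigma. \tag{1}
$$

Taking $y=z$ and $y=x^*$ gives

$$
e^{\mathrm T}u=1,\qquad \sum_{j\in B}u_jx_j^*/z_j=0. \tag{2}
$$

On the compact set $\Omega=\{u\in\mathbb R^n\mid e^{\mathrm T}u=1,\ \frac1{n-1}\le\|u\|^2\le1\}$ define

$$
s=\|u\|^2,\qquad \Lambda=\Lambda(s)=\frac1n+\frac1\gamma\sqrt{s-\frac1n}.
$$

We begin with the familiar passage to a homogeneous affine iteration (see Tsuchiya, 1991).

**Proposition 1.** *For $z\in L_+$ we have $u\in\Omega$. On all of $\Omega$ we have $\Lambda>s$ and $\Lambda>\max_ju_j$. The map $\hat Y(z)=z-Du/\Lambda$ is a real analytic map of $L_+$ to itself, and $Y(x)=\hat Y(x)/e^{\mathrm T}\hat Y(x)$. If $+$ marks values at $\hat Y(z)$, then*

$$
\frac{\sigma^+}{\sigma}=1-\frac s\Lambda,\qquad \frac{z_j^+}{\sigma^+}=\frac{z_j}{\sigma}\cdot\frac{\Lambda-u_j}{\Lambda-s}. \tag{3}
$$

*Proof.* Extend $p$ by zeros on $B$. Since $\tilde c-c\perp L$, we have $u=P_{AD}p$, so $s\le1$. By (2) some $u_j\le0$. The other coordinates then sum to at least 1, so $s\ge1/(n-1)$. On $\Omega$,

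$$
\Lambda-\tfrac1n>\sqrt{(1-\tfrac1n)(s-\tfrac1n)}\ge\max\{s-\tfrac1n,\ u_j-\tfrac1n\}.
$$

Because $e\in D^{-1}L$, we have $\eta=\sigma(u-e/n)$ and $\|\eta\|=\sigma\sqrt{s-1/n}$. Hence $e-\gamma\eta/\|\eta\|$ is a positive multiple of $\Lambda e-u$. Finally, (1) with $y=Du$ gives $c^{\mathrm T}Du=\sigma s$, and (3) follows. Q.E.D.

*Remark.* The map $\hat Y$ goes the fraction $\max_ju_j/\Lambda$ of the way to the boundary. The bounds in the proof show that this is at most $2\kappa/(1+\kappa)$, and hence at most $2/3$ if $\kappa\le1/2$. When $u$ is near a coordinate vector, the fraction exceeds $\kappa$.

Put $z^q=\hat Y^q(x^0)$, so that $x^q=z^q/e^{\mathrm T}z^q$. Write $\sigma_q,u^q,p^q$ for the values at $z^q$.

We use the theorem that, for fixed $A$, the matrices $DP_{AD}D^{-1}$ are bounded as $D$ ranges over all positive diagonal matrices (Stewart, 1989; see Vanderbei and Lagarias, 1990, for Dikin's earlier version). It gives an estimate of the kind found by Tseng and Luo (1992).

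**Proposition 2.** *The ratios $\sigma_{q+1}/\sigma_q$ lie in a compact subinterval of $(0,1)$. The sequence $z^q$ has a limit $z^\infty$, and $\|z^q-z^\infty\|=O(\sigma_q)$. If $z_j^\infty>0$, then $u_j^q=O(\sigma_q)$.*

*Proof.* The first claim follows from (3) and the compactness of $\Omega$. For $j\in N$ we have $z_j\le\sigma/\tilde c_j$. Therefore

$$
Du=(DP_{AD}D^{-1})Dp=O(\sigma).
$$

This gives $z^{q+1}-z^q=O(\sigma_q)$ and both remaining claims. Q.E.D.

At this stage $z^\infty$ could have too many zero coordinates, or could even be $0$. To rule this out we use the local potentials

$$
f_J(z)=\sum_{j\in J}\log\frac{z_j}{\sigma},\qquad \Delta_J(u)=\sum_{j\in J}\log\frac{\Lambda-u_j}{\Lambda-s}.
$$

By (3), $f_J(z^{q+1})-f_J(z^q)=\Delta_J(u^q)$. Each $\Delta_J$ is Lipschitz on $\Omega$.

Suppose that $u\in\Omega$ vanishes outside a set $J$ of $\ell$ indices, where $2\le\ell\le n-1$. Then $\Lambda>s\ge1/\ell$, and we put

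$$
h=\Lambda-\frac1\ell,\qquad a=\frac{\sqrt{(1-1/\ell)(s-1/\ell)}}{h},\qquad \theta=\frac{s-1/\ell}{h},\qquad \zeta=\frac{1-\Lambda}{h}.
$$

Part (a) of the next lemma is a standard extremal estimate in the analysis of Karmarkar's potential. Part (b) is where the step rule enters.

**Lemma 1.** *In this situation $0\le a<1$. Let $w=\sqrt{1-a^2}$.*

(a) $\displaystyle \Delta_J(u)\ge\log(1-a)+(\ell-1)\log\Big(1+\frac a{\ell-1}\Big)-\ell\log(1-\theta).$

(b) *The inequalities*

$$
\zeta\le Zw,\qquad 1-\theta\le\frac{w(Z+w)}{1+Zw} \tag{4}
$$

*hold for every $Z\ge\sqrt{\ell(n-1)/(n-\ell)}$, and in particular for $Z=\ell$. If $\gamma\le1$, they also hold for every*

$$
Z\ge\frac{1-\Lambda_1}{\Lambda_1-1/\ell},\qquad\text{where }\ \Lambda_1=\frac1n+\sqrt{\frac1\ell-\frac1n}.
$$

*Proof.* Expanding the definitions gives

$$
\ell h^2(1-a^2)=(1-\Lambda)^2-(\ell-1)(s-\Lambda^2). \tag{5}
$$

From $s=1/n+\gamma^2(\Lambda-1/n)^2$ and $\gamma^2<n/(n-1)$ we obtain $s-\Lambda^2<(1-\Lambda)^2/(n-1)$. Hence

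$$
\ell(1-a^2)>\zeta^2\,\frac{n-\ell}{n-1}.
$$

This proves $a<1$, and $\zeta\le Zw$ for the first range of $Z$.

Now let $\gamma\le1$, so that $\Lambda\ge\Lambda_1$. Note that $1/\ell<\Lambda_1<1$. If $\Lambda\ge1$ then $\zeta\le0$. Otherwise

$$
\frac{s-\Lambda^2}{(1-\Lambda)^2}\le\frac{1+1/n-2\Lambda}{n(1-\Lambda)^2}\le\frac{1/\ell-\Lambda_1^2}{(1-\Lambda_1)^2},
$$

because the middle expression decreases on $[1/n,1)$ and equals the last one at $\Lambda_1$. Substituting in (5) gives $w^2/\zeta^2\ge(\Lambda_1-1/\ell)^2/(1-\Lambda_1)^2$. So $\zeta\le Zw$ for the second range also.

The other inequality in (4) follows, since $1+\zeta>0$ and $\theta=a^2/(1+\zeta)$.

Part (a) is trivial if $a=0$, so let $a>0$. For $j\in J$ put $y_j=(\Lambda-u_j)/h$. Then $\sum(y_j-1)=0$ and $\sum(y_j-1)^2=a^2\ell/(\ell-1)$, so every $y_j\ge1-a$. Let $\pi$ be the quadratic that agrees with $\log$ at $1-a$ and agrees with it to first order at $1+a/(\ell-1)$. Since $\log'''>0$, the interpolation remainder formula gives $\log y\ge\pi(y)$ for $y\ge1-a$.

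The sum $\sum\pi(y_j)$ depends only on the first two moments of the $y_j$. It is therefore unchanged if we replace one $y_j$ by $1-a$ and all the others by $1+a/(\ell-1)$. As $(\Lambda-s)/h=1-\theta$, this proves (a). Q.E.D.

The next lemma draws a gain from a nonpositive coordinate. For the full potential, related refinements of Karmarkar's estimate are due to Anstreicher (1989) and McDiarmid (1990).

**Lemma 2.** *Let $u\in\Omega$ vanish outside $J$, where $2\le|J|\le n$. If $u_i\le0$ for some $i\in J$, then $\Delta_J(u)>0$.*

*Proof.* Suppose first that $u_i=-b_0<0$. Since $s\le1$, there are two positive coordinates $b_1,b_2$. Replace the triple $(-b_0,b_1,b_2)$ by a triple $(0,b_1',b_2')$ with the same first two elementary symmetric functions. The new entries are real, because the relevant discriminant is

$$
(b_1-b_2)^2+2b_0(b_1+b_2)+b_0^2>0.
$$

This preserves $e^{\mathrm T}u$, $s$ and $\Lambda$, and it lowers the product of the three factors $\Lambda-u_j$ by $b_0b_1b_2$. We may therefore assume $u_i=0$.

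Let $\ell=|J|-1$. If $\ell=1$, then $u$ is a coordinate vector and $\Delta_J(u)=\log(\Lambda/(\Lambda-1))>0$. If $\ell\ge2$, apply Lemma 1 to $J\setminus\{i\}$ with $Z=\ell$. We have $(1+a/(\ell-1))^{\ell-1}\ge1+a$ and $\Lambda/(\Lambda-s)>1/(1-\theta)$. Hence

$$
\Delta_J(u)>\psi(w):=2\log w-(\ell+1)\log\frac{w(\ell+w)}{1+\ell w}.
$$

Now $\psi(1)=0$, and for $0<w\le1$,

$$
w\psi'(w)=\ell(1-w)\Big(\frac1{\ell+w}-\frac1{1+\ell w}\Big)\le0.
$$

Thus $\psi(w)\ge0$. Q.E.D.

**Theorem 1.** *Let $0<\gamma<\sqrt{n/(n-1)}$ and $x^0\in\dot S$. Then $z^\infty_B>0$, the orbit $x^q$ converges to a point $x^\infty$ in the relative interior of the optimal face, and there are $K_1,K_2>0$ such that*

$$
K_1c^{\mathrm T}x^q\le\|x^q-x^\infty\|\le K_2c^{\mathrm T}x^q\qquad\text{for all }q.
$$

*Proof.* Let $J=\{j\mid z_j^\infty=0\}$. Then $J\supset N$, and $f_J(z^q)$ is bounded above by Proposition 2.

Suppose that $J$ meets $B$. In the second equation of (2), the terms with $j\notin J$ tend to zero, while $x_j^*/z_j^q\to\infty$ for $j\in J\cap B$. So every limit point of $u^q$ has a nonpositive coordinate in $J\cap B$. By Proposition 2 it also vanishes outside $J$. Lemma 2 now gives $\liminf\Delta_J(u^q)>0$, which contradicts the bound on $f_J$.

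Hence $J=N$ and $e^{\mathrm T}z^\infty>0$. Convergence and the upper estimate follow from Proposition 2. The lower estimate follows from $c^{\mathrm T}x^q=c^{\mathrm T}(x^q-x^\infty)$. Q.E.D.

## 2. The Asymptotic Rate

By Theorem 1, the distance to the limit is comparable to the cost, so we state rates in terms of the cost. Let $\alpha$ and $\gamma_n$ be as in the Introduction, and recall that $p_j^q=\tilde c_jx_j^q/c^{\mathrm T}x^q$. Below, $K$ is a positive constant depending on the orbit, and $\sim$ means that the ratio tends to 1. "Almost every" refers to Lebesgue measure on $\dot S$.

**Theorem 2.** *Let $0<\gamma<\sqrt{n/(n-1)}$. If $(k,n)$ is one of $(3,4),(3,5),(4,5),(5,6)$, assume also that $\gamma\le1$.*

(i) *Suppose that $(k,d)\ne(2,2)$ or that $\gamma<\gamma_n$. Then for every $x^0\in\dot S$, $p^q\to e/k$ geometrically and*

$$
c^{\mathrm T}x^q\sim K(1-\alpha\gamma)^q.
$$

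(ii) *Suppose that $k=d=2$ and $\gamma=\gamma_n$. Then for every $x^0\in\dot S$, $p^q\to e/2$ and $c^{\mathrm T}x^{q+1}/c^{\mathrm T}x^q\to1-\alpha\gamma=1/3$. For almost every $x^0$,*

$$
c^{\mathrm T}x^q\sim K\,3^{-q}\,q^{-(3n-8)/(6n)}.
$$

(iii) *Suppose that $k=d=2$ and $\gamma>\gamma_n$. Put*

$$
\omega=\sqrt{1-\kappa^2},\qquad r_*=\sqrt{1-\frac{4(n-1)\omega}{n(1+\omega)}},\qquad \nu=\frac{(n-1)\omega}{n+\omega}.
$$

*Then $0<r_*<1$ and $\nu<1-\alpha\gamma$. For almost every $x^0$, $p^q$ converges geometrically to the two-cycle $\frac12(1\pm r_*,1\mp r_*)$, and*

$$
c^{\mathrm T}x^q\sim K\nu^q.
$$

*In* (ii) *and* (iii), *the remaining starting points satisfy the conclusion of* (i). *In all three cases, for every $x^0\in\dot S$, the dual estimates $D^{-1}P_{AD}Dc$ converge to $\tilde c$.*

*Remark.* For $k=n-m$, our $\alpha$ is exactly the upper bound in Shub's Theorem 2. His proof describes $\alpha$ through a norm that depends on $A$. The identity $\|\eta\|=\sigma\sqrt{s-1/n}$ explains why the rate has no such dependence.

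In this section we prove the theorem for $(k,d)\ne(2,2)$, and Section 3 treats the remaining case. The main step is that the local potential increases when there are at least three coordinates. Put

$$
Z_3=\tfrac94,\qquad Z_4=\tfrac{10}3,\qquad Z_5=\tfrac92,\qquad Z_\ell=\ell\quad(\ell\ge6).
$$

**Lemma 3.** *Let $\ell\ge3$, $Z=Z_\ell$, $0<a<1$ and $w=\sqrt{1-a^2}$. Then*

$$
H(a):=\log(1-a)+(\ell-1)\log\Big(1+\frac a{\ell-1}\Big)-\ell\log\frac{w(Z+w)}{1+Zw}>0.
$$

*Proof.* For $Z=\ell$ the last term, with its sign, equals $\int_w^{1/w}\ell\,dt/(\ell+t)$. This increases with $\ell$, as does the second term. So it suffices to treat $3\le\ell\le6$.

Let $W=w+1/w$. We have $H(0)=0$ and

$$
H'(a)=\frac{\ell a}{w^2}\cdot\frac{Q(a)}{(\ell-1+a)(ZW+1+Z^2)}, \tag{6}
$$

where

$$
Q(a)=(\ell-2)(ZW+2)-(Z^2-1)(1+a).
$$

Since $dW/da=(a/w)^3$, both $W$ and $Q$ are convex. The tangent at $a=3/4$ gives $W\ge1.079+1.457a$. This yields the following lower bounds.

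| $\ell$ | 3 | 4 | 5 | 6 |
|---|---|---|---|---|
| $Q(a)\ge$ | $0.365-0.785a$ | $1.08-0.40a$ | $1.31$ | $-1.14$ |

The cases $\ell=4,5$ follow at once.

Let $\ell=3$ or $6$. At $a=3/5$ we have $W=41/20$ and $dW/da=27/64$, which give $Q>0$ and $Q'<0$. At $a=15/17$ we have $W=353/136$ and $dW/da=(15/8)^3$, which give $Q>0$ and $Q'>0$. By convexity, $H$ increases on both sides of the interval $I=[3/5,15/17]$.

On $I$ we have $Q\ge-1/3$ for $\ell=3$ and $Q\ge-1.14$ for $\ell=6$. The last denominator in (6) is at least $(\ell-2/5)(Z+1)^2$ there, and $\int_Ia\,da/w^2=\log1.7$. So the total decrease of $H$ on $I$ is at most

$$
\frac{\log1.7}{2.6\cdot3.25^2}<0.02\quad(\ell=3),\qquad \frac{6.84\log1.7}{5.6\cdot49}<0.02\quad(\ell=6).
$$

The corresponding values of $H(3/5)$ are

$$
\log0.676-3\log\tfrac{61}{70}>0.021,\qquad \log0.4+5\log1.12-6\log\tfrac{136}{145}>0.034.
$$

Hence $H>0$ on $(0,1)$. Q.E.D.

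**Proposition 3.** *Let $k\ge3$, and let $\gamma$ be as in Theorem 2. If $u\in\Omega$ and $u_B=0$, then $\Delta_N(u)\ge0$, with equality only for $u_N=e/k$. Moreover $\alpha\gamma<2/3$.*

*Proof.* We check that (4) holds with $\ell=k$ and $Z=Z_k$.

For $k\ge6$ this is stated in Lemma 1. For $k=3,4$ with $n\ge6$, and for $k=5$ with $n\ge7$, the number $k(n-1)/(n-k)$ is at most $5$, $10$, $15$ respectively. Each of these is less than $Z_k^2$. The pairs left are $(3,4),(3,5),(4,5),(5,6)$, for which $\gamma\le1$. For them $(1-\Lambda_1)/(\Lambda_1-1/k)$ is less than $2.247$, $1.876$, $3.321$, $4.361$ respectively, and so is less than $Z_k$.

Lemmas 1 and 3 now give $\Delta_N(u)\ge H(a)>0$ unless $a=0$. If $a=0$, then $u_N=e/k$ and $\Delta_N(u)=0$. At that point $w=1$ and $\alpha\gamma=1/(k\Lambda)$, so

$$
\frac{\alpha\gamma}{1-\alpha\gamma}=\frac{1+\zeta}{k-1}\le\frac{1+Z_k}{k-1}<2.
$$

Q.E.D.

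We next compare $u$ with $p$ along an orbit, omitting the index $q$. By Theorem 1 and Proposition 2, $z_B$ stays away from zero and $u_B=O(\sigma)$.

**Lemma 4.** (a) *Uniformly for $v\in M$,*

$$
\sum_{j\in N}(u_j-p_j)\frac{v_j}{p_j}=O(\sigma^2\|v\|).
$$

(b) *If $p^q\to e/k$, then $u_N=p+O(\|p-e/k\|^2+\sigma^2)$.*

*Proof.* Choose $y\in L$, linearly in $v$, with $\tilde c_jy_j=v_j$ on $N$. Then $c^{\mathrm T}y=e^{\mathrm T}v$. Multiplying (1) by $\sigma$ gives

$$
\sum_{j\in N}u_jv_j/p_j+\sigma\sum_{j\in B}u_jy_j/z_j=e^{\mathrm T}v,
$$

which proves (a).

For (b), put $g=u_N-p$ and $\rho_j=(p_j-1/k)^2/p_j$. The vectors $e$, $p$ and $(p_ju_j)_{j\in N}$ lie in $M$, the last because $Du\in L$. So $M$ contains the vector with entries

$$
p_ju_j-2p_j/k+1/k^2=p_j(g_j+\rho_j).
$$

Part (a) then gives $g^{\mathrm T}(g+\rho)=O(\sigma^2\|g+\rho\|)$. Hence $\|g+\rho\|\le\|\rho\|+O(\sigma^2)$, and (b) follows. Q.E.D.

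**Proposition 4.** *Suppose that $p^q\to e/k$. Then $c^{\mathrm T}x^{q+1}/c^{\mathrm T}x^q\to1-\alpha\gamma$. If $\alpha\gamma<2/3$, the convergence of $p^q$ is geometric. Whenever it is geometric, $c^{\mathrm T}x^q\sim K(1-\alpha\gamma)^q$.*

*Proof.* Put $\varepsilon=\|p-e/k\|^2+\sigma^2$. Lemma 4(b) gives $s=1/k+O(\varepsilon)$. Since $\Lambda(1/k)=1/(k\alpha\gamma)$, equation (3) becomes

$$
\frac{\sigma^+}{\sigma}=1-\alpha\gamma+O(\varepsilon),\qquad p^+-\frac ek=\frac{1-2\alpha\gamma}{1-\alpha\gamma}\Big(p-\frac ek\Big)+O(\varepsilon).
$$

The multiplier has modulus less than 1 when $\alpha\gamma<2/3$. As $\sigma_q\to0$ geometrically, so then does $p^q-e/k$. If $\sum\varepsilon_q<\infty$, the first equation shows that $\sigma_q/(1-\alpha\gamma)^q$ has a positive limit. Finally, $c^{\mathrm T}x^q\sim\sigma_q/e^{\mathrm T}z^\infty$. Q.E.D.

*Proof of Theorem 2 for $(k,d)\ne(2,2)$.* If $d=1$, then $e$ spans $M$. So $p^q=e/k$ for all $q$, and Proposition 4 applies.

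Otherwise $k\ge3$. The set $\{u\in\Omega\mid u_B=0\}$ is a ball of positive radius in the affine space $\{e^{\mathrm T}u=1,\ u_B=0\}$. Since $u_B^q=O(\sigma_q)$ and $\|u^q\|\le1$, this ball contains a point $\bar u^q$ with $\|u^q-\bar u^q\|=O(\sigma_q)$. Thus

$$
f_N(z^{q+1})-f_N(z^q)=\Delta_N(\bar u^q)+O(\sigma_q).
$$

The function $f_N$ is bounded above, the errors are summable, and $\Delta_N(\bar u^q)\ge0$. Hence $\Delta_N(\bar u^q)\to0$, and Proposition 3 gives $u_N^q\to e/k$.

Lemma 4(a) with $v=e$ gives $\sum_Nu_j^q/p_j^q\to k$, and therefore $\sum_N1/p_j^q\to k^2$. On probability vectors, $\sum1/p_j$ attains its minimum $k^2$ only at $e/k$. So $p^q\to e/k$, and Propositions 3 and 4 prove (i).

The dual estimate is $\sigma D^{-1}u$. Its entries are $O(\sigma^2)$ on $B$ and $\tilde c_ju_j/p_j$ on $N$. By Lemma 4(b) it converges to $\tilde c$. Q.E.D.

## 3. The Asymptotics in Codimension Two

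Now let $k=d=2$, so that $n\ge3$. Write $N=\{1,2\}$ and $p=\frac12(1+r,1-r)$. Since $M=\mathbb R^2$, Lemma 4(a) gives

$$
u_j=p_j(1+O(\sigma^2)),\qquad j=1,2.
$$

This already proves that the dual estimates converge to $\tilde c$. It also gives $s_q=(1+r_q^2)/2+O(\sigma_q^2)$. By (3),

$$
r_{q+1}=R(r_q)+O(\sigma_q^2), \tag{7}
$$

where $R(r)=r(\Lambda-1)/(\Lambda-s)$ is evaluated at $s=(1+r^2)/2$.

We have $R'(0)=(1-2\alpha\gamma)/(1-\alpha\gamma)$. The number $\alpha\gamma$ increases with $\gamma$ and equals $2/3$ at $\gamma_n$. So $R'(0)=-1$ at $\gamma_n$, and $R'(0)<-1$ beyond it.

The global behavior of $R$ is easiest to see in the variable $\xi>0$ defined by $s=1/n+(1-1/n)\xi^2$. We have

$$
\xi^2=\xi_0^2+(1-\xi_0^2)r^2,\qquad \xi_0^2=\frac{n-2}{2n-2},\qquad \Lambda=\frac1n+\Big(1-\frac1n\Big)\frac\xi\kappa,
$$

and therefore

$$
R(r)=-r\,\frac{\tau(\xi)}{\xi},\qquad \tau(\xi)=\frac{\kappa-\xi}{1-\kappa\xi}. \tag{8}
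$$

If $\xi_+$ is the value of $\xi$ at $R(r)$, then (8) gives

$$
\xi_+^2=\mu\,\xi^2+(1-\mu)\,\tau(\xi)^2,\qquad \mu=\xi_0^2/\xi^2\in(0,1]. \tag{9}
$$

Thus $\xi_+$ lies between $\xi$ and $|\tau(\xi)|$.

In the coordinate $\chi=\operatorname{artanh}\xi$, the map $\tau$ is the reflection about $\chi_*=\frac12\operatorname{artanh}\kappa$. Its fixed point $\xi_*=\tanh\chi_*$ satisfies

$$
\xi_*^2=\frac{1-\omega}{1+\omega},\qquad \tau'(\xi_*)=-1.
$$

The number $\xi_*$ increases with $\gamma$, and by (8) it equals $\xi_0$ at $\gamma_n$. So $\xi=\xi_*$ has nonzero solutions $r$ exactly when $\gamma>\gamma_n$. They are the numbers $\pm r_*$ of Theorem 2, and $0<r_*<1$.

**Proposition 5.** *Along every orbit, either $r_q\to0$, or $\gamma>\gamma_n$ and $r_q$ converges geometrically to the two-cycle $\pm r_*$.*

*Proof.* The ratio $p_j^+/p_j=(\Lambda-u_j)/(\Lambda-s)$ has a positive lower bound. For large $q$ it exceeds 1 whenever $p_j\le1/4$. Hence $r_q$ stays in a compact subset of $(-1,1)$.

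The function $V(r)=|\chi-\chi_*|$ is locally Lipschitz on $(-1,1)$. We have $\operatorname{artanh}|\tau(\xi)|=|2\chi_*-\chi|$ and

$$
\big|\,|2\chi_*-\chi|-\chi_*\big|\le|\chi-\chi_*|.
$$

So (9) gives $V(R(r))\le V(r)$. The inequality is strict unless $\mu=1$ or $|\tau(\xi)|=\xi$, that is, unless $r=0$ or $\xi=\xi_*$.

The errors in (7) are summable, so $V(r_q)$ converges, and every limit point $r$ satisfies $V(R(r))=V(r)$. If $\gamma\le\gamma_n$, this forces $r_q\to0$. If $\gamma>\gamma_n$, then $V(0)>0=V(\pm r_*)$, so either $r_q\to0$ or $|r_q|\to r_*$.

By (8), $R(\pm r_*)=\mp r_*$. Differentiating (9) gives

$$
-R'(\pm r_*)=2\xi_0^2/\xi_*^2-1\in(-1,1).
$$

With (7), this makes the convergence to the cycle geometric. Q.E.D.

The next proof is a form of the usual uniqueness argument for stable manifolds, arranged so that it also covers the multiplier $-1$.

**Proposition 6.** *If $\gamma\ge\gamma_n$, the starting points for which $\sum|r_q|<\infty$ form a set of measure zero.*

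*Proof.* The condition depends only on the ray through the starting point, so we may work with $\hat Y$ on $L_+$. Let $L_0=\{t\in L\mid t_N=0\}$. Choose $y^1,y^2\in L$ with $\tilde c_iy_i^j=\delta_{ij}$ for $i,j\in N$. The formula

$$
z=t+\sigma(p_1y^1+p_2y^2),\qquad t\in L_0,
$$

defines analytic coordinates $(t,\sigma,r)$ on $L_+$.

We first extend $\hat Y$ across $\sigma=0$. By the definition of $u$, the vector $Du/\sigma$ is the element $g=t'+v_1y^1+v_2y^2$ of $L$, with $t'\in L_0$, that minimizes

$$
\tfrac12\sum_{j\in N}v_j^2/p_j^2-v_1-v_2+\tfrac12\sigma^2\sum_{j\in B}g_j^2/z_j^2.
$$

For fixed $v$, minimizing the last sum over $t'$ is a least squares problem of full rank. Its solution is linear in $v$ and its value is a quadratic form $v^{\mathrm T}Gv$, both with coefficients analytic in $z_B>0$. Then

$$
v=(\operatorname{diag}(p)^{-2}+\sigma^2G)^{-1}e.
$$

We have $u_j=v_j/p_j$ on $N$ and $u_j=\sigma g_j/z_j$ on $B$. It follows that, near each point $(t^0,0,0)$ with $t^0_B>0$, the map $\hat Y$ has the form

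$$
t^+=t+\sigma E_1,\qquad \sigma^+=\sigma E_2,\qquad r^+=R(r)+\sigma E_3. \tag{10}
$$

Here the $E_i$ are analytic in $(t,\sigma,r)$, and $E_2(t^0,0,0)=1-\alpha\gamma\le1/3$.

The Jacobian determinant of (10) at $(t^0,0,0)$ is $(1-\alpha\gamma)R'(0)\ne0$. So the Jacobian determinant of $\hat Y$, which is analytic on the connected set $L_+$, vanishes only on a null set. Consequently, preimages of null sets under $\hat Y$ are null.

Take a small ball $U$ about $(t^0,0,0)$ on which $|E_2|\le1/2$ and the $E_i$ have bounded derivatives. For $\varepsilon>0$, let $X$ be the Borel set of points of $L_+$ whose orbits stay in $U$ and satisfy $\sum(\sigma_q+|r_q|)\le\varepsilon$.

Consider two points of $X$ with the same $t$ and $\sigma$. Let $\delta$ denote differences between their orbits, let $\Theta$ be the supremum over $q$ of the distance between the orbits, and let $\varepsilon_q$ be the sum of $\sigma_q+|r_q|$ over the two orbits. From (10) and $|R'(0)|\ge1$ we get, with $C$ independent of $\varepsilon$ and of the two points,

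$$
\begin{aligned}
|\delta\sigma_{q+1}|&\le\tfrac12|\delta\sigma_q|+C\varepsilon_q\Theta,\\
\|\delta t_{q+1}\|&\le\|\delta t_q\|+C|\delta\sigma_q|+C\varepsilon_q\Theta,\\
|\delta r_q|&\le|\delta r_{q+1}|+C|\delta\sigma_q|+C\varepsilon_q\Theta.
\end{aligned}
$$

The first line gives $\sum|\delta\sigma_q|\le4C\varepsilon\Theta$. Sum the second line forward from $\delta t_0=0$, and the third backward from $\lim\delta r_q=0$. The result is $\Theta\le C'\varepsilon\Theta$, with $C'$ depending only on $C$.

Fix $\varepsilon<1/C'$. Then $\Theta=0$, so $X$ meets each line of constant $(t,\sigma)$ at most once. By Fubini's theorem $X$ is null.

Countably many balls $U$ cover the points $(t^0,0,0)$ with $t_B^0>0$. By Theorem 1, an orbit with $\sum|r_q|<\infty$ converges to such a point. It therefore enters one of countably many null sets $X$. Their iterated preimages are null, which proves the proposition. Q.E.D.

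*Proof of Theorem 2 for $k=d=2$.* If $\gamma<\gamma_n$, Propositions 5 and 4 give (i).

Let $\gamma\ge\gamma_n$. Call an orbit *exceptional* if $r_q\to0$ geometrically. Exceptional orbits satisfy the conclusion of (i) by Proposition 4, and their starting points form a null set by Proposition 6.

Suppose that $\gamma>\gamma_n$. If $r_q\to0$, then (7) gives $|r_q|\le|r_{q+1}|+O(\sigma_q^2)$ for large $q$. Summing gives $r_q=O(\sigma_q^2)$, so the orbit is exceptional. By Proposition 5, every other orbit converges geometrically to the cycle.

On the cycle $R(r)=-r$, which means $2\Lambda=1+s$. Also $1-s=2(n-1)\omega/(n(1+\omega))$ there. Hence $\sigma_{q+1}/\sigma_q$ converges geometrically to

$$
1-\frac s\Lambda=\frac{1-s}{1+s}=\nu,
$$

and $c^{\mathrm T}x^q\sim K\nu^q$.

To see that $\nu<1-\alpha\gamma$, it suffices to show that $\Lambda(s)/s$ decreases strictly for $s\ge1/2$. We have

$$
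s\Lambda'-\Lambda=\frac{2/n-s}{2\gamma\sqrt{s-1/n}}-\frac1n.
$$

This is plainly negative for $n\ge4$. For $n=3$ the first term is at most $\sqrt6/(12\gamma)$, which is less than $1/3$ because $\gamma>\gamma_3>0.9$. This proves (iii).

Finally let $\gamma=\gamma_n$. Propositions 5 and 4 give $r_q\to0$ and the limiting ratio $1/3$. In particular $\sigma_q^2=O(8^{-q})$. Since $\xi_*=\xi_0$, expanding (8) gives

$$
|r_{q+1}|=|r_q|\Big(1-\frac n{n-2}r_q^2+O(r_q^4)\Big)+O(8^{-q}).
$$

If the orbit is not exceptional, then $|r_q|\ge2^{-q}$ for arbitrarily large $q$, and by induction for all large $q$. It follows that $|r_{q+1}/r_q|\to1$. So $r_q$ decays more slowly than any geometric sequence, and the last error term is $O(|r_q|^5)$. Therefore

$$
r_{q+1}^{-2}=r_q^{-2}+\frac{2n}{n-2}+O(r_q^2),
$$

and summation gives

$$
r_q^2=\frac{n-2}{2nq}+O\Big(\frac{\log q}{q^2}\Big).
$$

At $s=1/2$ we have $\Lambda=3/4$ and $\Lambda'=(3n-4)/(4n-8)$. By (3),

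$$
\log\frac{3\sigma_{q+1}}{\sigma_q}=-\frac{3n-8}{3(n-2)}\,r_q^2+O(r_q^4)=-\frac{3n-8}{6nq}+O\Big(\frac{\log q}{q^2}\Big).
$$

Summing over $q$ proves (ii). Q.E.D.

**Corollary.** *If $0<\gamma\le2\sqrt2/3$, then $c^{\mathrm T}x^q\sim K(1-\alpha\gamma)^q$ for every problem of Section 1 and every $x^0\in\dot S$. The constant $2\sqrt2/3$ cannot be increased, even for nondegenerate problems with a unique optimum.*

*Proof.* For $n\ge3$ we have $\gamma_n>2\sqrt2/3$, so Theorem 2(i) applies.

For the second claim, let $n$ be odd. Let $L$ be spanned by $e$, $(\cos(2\pi j/n))_j$ and $(\sin(2\pi j/n))_j$, and let the cost be $x_1+x_2$. Then $S$ is a regular $n$-gon with no parallel sides. The problem is nondegenerate, its optimum is unique, and $k=d=2$. Since $\gamma_n\to2\sqrt2/3$, any fixed $\gamma\in(2\sqrt2/3,1]$ falls under Theorem 2(iii) for large $n$. Q.E.D.

## 4. Problems

*Problem 1.* Does Theorem 2(i) hold for $(k,n)=(3,4),(3,5),(4,5),(5,6)$ throughout $1<\gamma<\sqrt{n/(n-1)}$? Theorem 1 covers these cases, but our proof of the rate does not. With $\ell=k$ and $Z=\sqrt{k(n-1)/(n-k)}$, the function $H$ of Lemma 3 is negative at $a=4/5$ for each of the four pairs. An estimate over two consecutive steps may be needed.

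*Problem 2.* What replaces Theorem 2 when each step is chosen by exact line search on Karmarkar's potential function? Is there still a rate, depending only on $n$, $k$ and $d$, that holds for almost every starting point?
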